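\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in, right=1in, top=1in, bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\ttt}{\mathsf{t}}

\begin{document}

\title{The cost of branching with a finite list of sparse split disjunctions:\\ a trichotomy for binary MILPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Mor\'an and Xu asked whether a pre-specified finite list of $k$-sparse split disjunctions can have the full power of $k$-sparse branching for binary MILPs. For dominance of split sets, they showed that the answer is no when $k\geq 3$. We show that for the size of branch-and-bound trees the answer is yes. One finite list replaces every $k$-sparse tree with $N$ leaves by a tree with at most $(2k+3)N$ leaves, in every dimension, and no finite list achieves a factor below $k-1$. We then classify all finite lists. The worst-case size of the replacement tree is linear, superlinear but polynomial, or exponential in $N$. It is at most polynomial exactly when the list contains a normal of every hyperplane spanned by vertices of the $k$-cube, and linear exactly when the list also represents every threshold function of $k$ variables. For the list with coefficients in $\{-1,0,1\}$, it is $\Theta(N^{\log_2 3})$ when $k=3$ and $2^{\Theta(N)}$ when $k\geq 4$.
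\end{abstract}

\section{Introduction}\label{sec:intro}

Branch-and-bound~\cite{LD} solves a mixed integer linear program (MILP) with binary variables $x\in\{0,1\}^n$ by repeatedly dividing its linear relaxation. Given $\pi\in\Z^n$ and $\eta\in\Z$, a node can be divided by the \emph{split disjunction}
$$\left(\pi^\top x\leq\eta\right)\vee\left(\pi^\top x\geq\eta+1\right).$$
We call the two inequalities its \emph{sides}. The disjunction is \emph{$k$-sparse} if $\pi$ has at most $k$ nonzero entries. Solvers mostly use $1$-sparse disjunctions, although denser ones can give exponentially smaller trees~\cite{Jer,BCDJ}. Computational studies of denser disjunctions therefore often work with a restricted supply of them, typically those with coefficients in $\{-1,0,1\}$~\cite{OM,MR,YBS}.

Dey, Mor\'an and Xu~\cite{DMX} asked what is lost by such a restriction. They compared the split sets $\{x\in[0,1]^n \,|\, \eta<\pi^\top x<\eta+1\}$ by inclusion. They proved that the $\{-1,0,1\}$ list loses nothing for $k=2$, and that for $k\geq3$ every finite list misses some $k$-sparse split set, in the sense that none of its members contains it. They then defined the \emph{covering number} of a list as the number of its split sets needed, in the worst case, to cover one $k$-sparse split set. This number is at least $\lfloor k/2\rfloor$ for every finite list. For the $\{-1,0,1\}$ list it is at most $k-1$ when $k=2,3,4$, which is optimal for $k=3$.

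These results leave open what happens to the size of a tree. Replacing one disjunction by several may create copies of the subtrees below it. If this is done at every node, the losses multiply along each path. If instead the extra disjunctions only create empty leaves, the losses merely add up. The closest result on tree size that we know is due to Dadush and Tiwari~\cite{DT}. For binary problems, they show that any tree can be rewritten with coefficients of size $n^{O(n^2)}$ while its size grows by a factor $O(n)$. Both bounds depend on the dimension, so they give neither a fixed set of coefficients nor a constant factor.

In this paper we study the question of~\cite{DMX} directly in terms of tree size, and we answer it for every finite list.

\section{Main results}\label{sec:main}

A \emph{tree} is a rooted binary tree with a split disjunction at each internal node, and one side assigned to each child. The \emph{region} of a node is the set of points of $[0,1]^n$ that satisfy the sides on its path from the root. The \emph{size} $|T|$ of a tree $T$ is its number of leaves. A tree \emph{solves} a binary MILP, written as a maximization problem, if at every leaf the linear relaxation restricted to the region has no point of value larger than the optimal value of the MILP. The optimal value of an infeasible MILP is $-\infty$. Continuous variables are allowed, but all our lower bounds use pure binary instances.

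\begin{definition}[List]
A \emph{list} is a set $\F$ of integer vectors, of all dimensions, that contains the unit vectors and is closed under permuting entries, changing the sign of an entry, deleting an entry, and inserting a zero entry. It is \emph{$s$-sparse} if its vectors have at most $s$ nonzero entries. It is \emph{finite} if it is $s$-sparse for some $s$ and its entries are bounded. An \emph{$\F$-inequality} is an inequality $a^\top x\leq b$ with $a\in\F$ and $b\in\Z$. An \emph{$\F$-tree} is a tree whose sides are all $\F$-inequalities.
\end{definition}

Thus a finite list consists of finitely many coefficient patterns, each of which may be applied to any variables. Fixing some variables to $0/1$ values turns an $\F$-tree into an $\F$-tree in the other variables. Closure under deletion is only a convenience. It changes tree sizes by a factor of at most $2^s$, because one can first branch on $s$ variables and then place the deleted entries on them.

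We write $\A_k$ for the list of all $k$-sparse vectors and $\F_{k,W}$ for the finite list of those with entries in $\{-W,\dots,W\}$. As in~\cite{DMX}, we put $\F_k=\F_{k,1}$.

\begin{definition}[Overhead]
For lists $\F$ and $\G$, the \emph{overhead} $\Phi_{\F,\G}(N)$ is the least number $N'$ such that every binary MILP, of any dimension, that is solved by a $\G$-tree of size at most $N$ is also solved by an $\F$-tree of size at most $N'$.
\end{definition}

In asymptotic statements about $\Phi_{\F,\G}(N)$, the constants depend only on the two lists.

\subsection{A finite list with linear overhead}

Our first result says that a suitable finite list is as good as all $k$-sparse disjunctions together, up to a factor $\Theta(k)$.

\begin{theorem}\label{thm:universal}
Let $k\geq2$.
\begin{itemize}
\item[(a)] If $W=(6k+6)^{2(k+2)^2}$, then $\Phi_{\F_{k,W},\A_k}(N)\leq(2k+3)N$ for all $N$.
\item[(b)] Every finite list $\F$, of any sparsity, has $\Phi_{\F,\A_k}(N)\geq(k-1)N-O(\log N)$.
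\end{itemize}
\end{theorem}

Like~\cite{DT}, the proof of (a) replaces each disjunction using the iterated Diophantine approximation of Frank and Tardos~\cite{FT}, and repairs the error with Chv\'atal--Gomory cuts. In~\cite{DT} the repair is made at the leaves, for a whole path at once. We use different cuts, which recover each side exactly and immediately. This is what removes the dependence on $n$. Theorem~\ref{thm:universal} is proved in Section~\ref{sec:universal}.

\subsection{Classification of finite lists}

We next determine which lists are good. The classification holds for comparison with any $k$-sparse list $\G$, and not only with $\A_k$. For $\pi\in\Z^k$, $\eta\in\Z$ and a nonempty set $X\subseteq\{0,1\}^k$, let
\begin{align*}
X(\pi,\eta)&:=\{x\in\{0,1\}^k \,|\, \pi^\top x\leq\eta\},\\
R_\F(X)&:=\Big\{z\in\R^k \,\Big|\, a^\top z\leq\max_{x\in X}a^\top x\ \text{ for all } a\in\F\cap\Z^k\Big\}.
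\end{align*}
The set $R_\F(X)$ is the best relaxation of $X$ by $\F$-inequalities, and $\operatorname{conv}X\subseteq R_\F(X)\subseteq[0,1]^k$.

\begin{definition}
Let $\F$ be a finite list and $\G$ a $k$-sparse list. In both conditions below, $(\pi,\eta)$ ranges over all $\pi\in\G\cap\Z^k$ and $\eta\in\Z$ with $X(\pi,\eta)\neq\emptyset$.
\begin{itemize}
\item The \emph{hull condition} holds if $\pi^\top x\leq\eta$ is always valid for $R_\F(X(\pi,\eta))$.
\item The \emph{partition condition} holds if there always exist $a\in\F\cap\Z^k$ and $b\in\Z$ with $X(a,b)=X(\pi,\eta)$.
\end{itemize}
\end{definition}

These two conditions, which concern only the $k$-dimensional cube, decide the overhead in all dimensions.

\begin{theorem}\label{thm:tri}
Let $\F$ be a finite list and $\G$ a $k$-sparse list.
\begin{itemize}
\item[(a)] If the hull and partition conditions both hold, then $\Phi_{\F,\G}(N)=O(N)$.
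\item[(b)] If the hull condition holds and the partition condition fails, then for some $\varepsilon>0$,
$$\Omega(N^{1+\varepsilon})\leq\Phi_{\F,\G}(N)\leq O(N^{\log_2(k+1)}).$$
\item[(c)] If the hull condition fails, then $\Phi_{\F,\G}(N)=2^{\Theta(N)}$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:tri}. For $\G=\A_k$, the partition condition says that $\F$ represents every threshold function of $k$ variables. The hull condition also has an explicit form, which is proved in Section~\ref{sec:hyper}.

\begin{proposition}\label{prop:hyper}
For $\G=\A_k$, the hull condition holds if and only if $\F$ contains a nonzero normal vector of every hyperplane of $\R^k$ that is affinely spanned by points of $\{0,1\}^k$.
\end{proposition}

So one canonical finite set of directions is necessary and sufficient for polynomial overhead. A finite list that misses just one of these directions has exponential overhead, whatever else it contains.

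The largest entry in a primitive normal of such a hyperplane is $k^{(1/2+o(1))k}$, by Hadamard's inequality and a theorem of Alon and V\~u~\cite{AV,Zie}. Moreover, every threshold function of $k$ variables has integer weights of absolute value at most $(k+1)^{(k+1)/2}$~\cite{Mur}. Hence the least $W$ for which $\F_{k,W}$ has subexponential overhead relative to $\A_k$, and the least $W$ for which it has linear overhead, are both $k^{(1/2+o(1))k}$.

\subsection{Overhead of $\{-1,0,1\}$-disjunctions}

For $k\leq2$ we have $\Phi_{\F_k,\A_k}(N)\leq N$ by~\cite[Proposition 1]{DMX}. We determine the growth of the overhead for all other $k$.

\begin{theorem}\label{thm:pm}
\begin{itemize}
\item[(a)] We have $\Phi_{\F_3,\A_3}(N)=\Theta(N^{\log_23})$, whereas $\Phi_{\F_{3,2},\A_3}(N)=O(N)$.
\item[(b)] For $k\geq4$ we have $\Phi_{\F_k,\A_k}(N)=2^{\Theta(N)}$. More precisely, the instance
$$\max\Big\{\sum_{j=1}^m(2x^j_1+x^j_2+x^j_3+x^j_4) \,\Big|\, 4x^j_1+2x^j_2+2x^j_3+2x^j_4\leq5,\ x^j\in\{0,1\}^4\ \text{ for all } j\Big\}$$
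is solved by a $4$-sparse tree of size $m+1$, and for every $s$, each $\F_s$-tree that solves it has size at least $2^{m/s}$.
\end{itemize}
\end{theorem}

By~\cite{DMX}, the lists $\F_3$ and $\F_{3,2}$ both have the optimal covering number $2$. Part (a) therefore shows that the covering number does not determine the overhead. In particular, $\F_3$ is optimal for covering but not for tree size. Section~\ref{sec:pm} contains the proof of Theorem~\ref{thm:pm}.

\section{Conclusions}

At a fixed level of sparsity, specifying the disjunctions in advance costs only a constant factor in the size of the best tree, provided that the list is chosen correctly. The list must contain the directions spanned by the cube, and it must represent all threshold functions. The $\{-1,0,1\}$ list meets the first requirement exactly when $k\leq3$, and the second exactly when $k\leq2$.

Our results concern the existence of small trees in pure branch-and-bound. They do not say how to find these trees, and they do not determine the optimal covering number. It remains open to find the best constant in Theorem~\ref{thm:universal}, which lies between $k-1$ and $2k+3$. It is also open to find the exact exponent in Theorem~\ref{thm:tri}(b) for general lists.

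\section{Proof of Theorem~\ref{thm:universal}}\label{sec:universal}

We say that a tree $T'$ \emph{refines} $T$ if each leaf region of $T'$ is contained in a leaf region of $T$. Then $T'$ solves every instance that $T$ solves. All our upper bounds are proved by constructing refinements. We may assume $n\geq k$, by adding dummy variables and fixing them to zero afterwards. We then regard each $k$-sparse disjunction as a disjunction in exactly $k$ variables.

\subsection{The upper bound}

We need a version of the Frank--Tardos decomposition~\cite{FT} with integer multipliers.

\begin{lemma}\label{lem:FT}
Let $Q=6d$ and $B=Q^{2d+1}$. Every nonzero $w\in\Z^d$ can be written as $w=\sum_{j=1}^r\lambda_jw_j$ with $r\leq d+1$, positive integers $\lambda_j$, and nonzero vectors $w_j\in\Z^d$, such that $\|w_j\|_\infty\leq B$ for all $j$ and
$$\lambda_j\geq2\lambda_{j+1}\|w_{j+1}\|_1\quad\text{for } j<r.$$
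\end{lemma}

\begin{proof}
Put $R=Q^d$, so that $B=QR^2$. Call an entry \emph{large} if its absolute value exceeds $R$. We use induction on the number $t$ of large entries of $w$. We prove in addition that $r\leq t+1$ and $\lambda_1\|w_1\|_\infty\leq\|w\|_\infty$.

Let $M=\|w\|_\infty$. If $M\leq B$, which includes the case $t=0$, take $r=1$, $\lambda_1=1$ and $w_1=w$.

Otherwise, let $\hat w$ be obtained from $w$ by replacing the entries that are not large by zero. Dirichlet's theorem on simultaneous approximation gives an integer $1\leq q\leq R$ and a vector $w_1\in\Z^d$ with $\|q\hat w/M-w_1\|_\infty\leq1/Q$. The vector $w_1$ agrees with $q\hat w/M$ in every entry where the latter is an integer, and $\|w_1\|_\infty=q$. Put
$$\lambda_1=\lfloor M/q\rfloor\geq QR,\qquad w'=w-\lambda_1w_1.$$
Then $\lambda_1\|w_1\|_\infty\leq M$. The entries of $w$ that are not large are unchanged in $w'$, and they are at most $R\leq\lambda_1/Q$ in absolute value. An entry of absolute value $M$ becomes smaller than $q\leq R$ in absolute value, so $w'$ has fewer large entries than $w$. Each large entry of $w$ becomes, in absolute value, at most
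$$\frac{M}{qQ}+q\leq\frac{\lambda_1+1}{Q}+\frac{\lambda_1}{Q}\leq\frac{3\lambda_1}{Q}.$$
Hence $\|w'\|_\infty\leq3\lambda_1/Q$. If $w'=0$, we are done. Otherwise write $w'=\sum_{j\geq2}\lambda_jw_j$ by induction. Then $2\lambda_2\|w_2\|_1\leq2d\|w'\|_\infty\leq\lambda_1$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(a)]
Identify a vector $w\in\Z^{k+1}$ with the affine function of $k$ variables that has these coefficients. Note that $|w(x)|\leq\|w\|_1$ on the cube.

Consider an internal node of an $\A_k$-tree. We may assume that its vector $\pi$ is nonzero. Apply Lemma~\ref{lem:FT} with $d=k+1$ to $w(x)=\pi^\top x-\eta$, and define
$$g_1=w_1,\qquad g_{j+1}=2\|w_{j+1}\|_1\,g_j+w_{j+1}\quad(j<r).$$
These functions have integer coefficients, and $\|g_j\|_\infty\leq(3dB)^j\leq Q^{2(d+1)^2}=W$. On the cube,
\begin{equation}\label{eq:cuts}
g_{j+1}\leq0\ \Rightarrow\ g_j\leq\tfrac12,\qquad\qquad g_{j+1}\geq0\ \Rightarrow\ g_j\geq-\tfrac12.
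\end{equation}
Moreover,
\begin{equation}\label{eq:comb}
w=\lambda_rg_r+\sum_{j<r}\big(\lambda_j-2\lambda_{j+1}\|w_{j+1}\|_1\big)g_j,
\end{equation}
where all multipliers are nonnegative and $\lambda_r\geq1$.

Replace the disjunction at the node by $(g_r\leq0)\vee(g_r\geq1)$, and continue as follows.
\begin{itemize}
\item On the side $g_r\leq0$, branch successively on $(g_j\leq0)\vee(g_j\geq1)$ for $j=r-1,\dots,1$. By~\eqref{eq:cuts}, each child $g_j\geq1$ has an empty region and becomes a leaf. In the remaining node all $g_j$ are nonpositive, so $w\leq0$ by~\eqref{eq:comb}.
\item On the side $g_r\geq1$, branch successively on $(g_j\leq-1)\vee(g_j\geq0)$ for $j=r-1,\dots,1$. Each child $g_j\leq-1$ has an empty region. In the remaining node, \eqref{eq:comb} gives $w\geq\lambda_r\geq1$.
\end{itemize}
Attach the two original subtrees to the two remaining nodes. This adds at most $2(k+1)$ leaves and copies nothing. Doing so at all internal nodes of a tree of size $N$ gives an $\F_{k,W}$-tree that refines it and has size at most $N+2(k+1)(N-1)$.
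\end{proof}

\subsection{The lower bound}

Several of our lower bounds use the following instance, with $m$ \emph{blocks} $x^1,\dots,x^m$ of variables:
\begin{equation}\label{eq:inst}
\max\Big\{\sum_{j=1}^m(\pi^j)^\top x^j \,\Big|\, 2(\pi^j)^\top x^j\leq2\eta+1,\ x^j\in\{0,1\}^k\ \text{ for all } j\Big\}.
\end{equation}
The data are integer, and each equation $(\pi^j)^\top x=\eta$ will have a $0/1$ solution. The optimal value is then $m\eta$. Branching successively on the disjunctions $(\pi^j,\eta)$ solves the instance with $m+1$ leaves, since each side $(\pi^j)^\top x^j\geq\eta+1$ is infeasible.

The next lemma is an adversary argument in the style of Pudl\'ak and Impagliazzo~\cite{PI}. The distinction between disjunctions that do and do not separate integer points was used by Basu et al.~\cite{BCDJ}. A related product bound for $1$-sparse trees is~\cite[Lemma 3.2]{CB}.

\begin{lemma}\label{lem:product}
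Let $\F$ be an $s$-sparse list, let $\emptyset\neq X\subseteq\{0,1\}^k$, and let $z\in R_\F(X)$. For every $\F$-tree $T$ on $m$ blocks, there exist a set $J$ of at least $m-s\log_2|T|$ blocks and a point $\bar x$ in a leaf region of $T$, such that $\bar x^j=z$ for $j\in J$ and $\bar x^j\in X$ for $j\notin J$.
\end{lemma}

\begin{proof}
We walk down from the root, fixing some blocks to points of $X$. Let $U$ be the set of points of $X^m$ that agree with the fixed blocks. We keep $U$ inside the region of the current node.

If $U$ lies on one side of the current disjunction, move to that side. Otherwise both sides meet $U$. In that case, move to a child whose subtree has at most half of the leaves below the current node. Choose a point of $U$ on that side, and fix the at most $s$ blocks that occur in the disjunction to their values at this point.

There are at most $\log_2|T|$ moves of the second kind. Let $J$ be the set of blocks still free at the leaf, and define $\bar x$ by placing $z$ in these blocks. Let $\sum_j(a^j)^\top x^j\leq b$ be a side on the path. It is valid for $U$, and each $a^j$ belongs to $\F$. Therefore
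$$\sum_j(a^j)^\top\bar x^j\leq\sum_{j\notin J}(a^j)^\top\bar x^j+\sum_{j\in J}\max_{x\in X}(a^j)^\top x\leq b.$$
So $\bar x$ lies in the region of the leaf.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(b)]
Let $\F$ be finite and $s$-sparse, and put $m=N-1$. Let $V$ be the space of tuples $(\pi^1,\dots,\pi^m)\in(\R^k)^m$ in which the entries of each $\pi^j$ sum to zero. For a nonempty set $J$ of blocks, the projection of $V$ to these blocks has dimension $(k-1)|J|$. So it is not contained in any subspace spanned by fewer than $(k-1)|J|$ vectors of $\F$. There are finitely many sets $J$ and finitely many such subspaces. Hence $V$ has an integer point whose projection to each $J$ avoids all the corresponding subspaces. Use this point in~\eqref{eq:inst}, with $\eta=0$.

Let $T$ be an $\F$-tree that solves this instance. Apply Lemma~\ref{lem:product} with $X=\{(0,\dots,0),(1,\dots,1)\}$ and $z=(\frac12,\dots,\frac12)$. The point $\bar x$ has objective value $0$ and satisfies the knapsack constraints strictly.

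Suppose that the path to its leaf had fewer than $(k-1)|J|$ disjunctions. By the choice of the objective, there would be a direction supported on the blocks of $J$ that is orthogonal to all their normals and increases the objective. A short step from $\bar x$ in this direction stays in the leaf region and in the linear relaxation. This contradicts that $T$ solves the instance. Thus $|T|\geq(k-1)(m-s\log_2|T|)$. It follows that either $|T|\geq km$ or $|T|\geq(k-1)(m-s\log_2(km))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tri}}\label{sec:tri}

Throughout this section, $\F$ is a finite $s$-sparse list.

\subsection{The upper bounds}

A $\G$-tree of size $N$ involves at most $k(N-1)$ variables, and it is refined by branching on all of them. Hence $\Phi_{\F,\G}(N)\leq2^{k(N-1)}$ in every case.

Now assume the hull condition. Let $\pi\in\G\cap\Z^k$ and $X=X(\pi,\eta)\neq\emptyset$. Take a basic optimal solution of the dual of $\max\{\pi^\top x \,|\, x\in R_\F(X)\}$. It gives at most $k$ $\F$-inequalities $a_i^\top x\leq b_i$, valid for $X$, and multipliers $\mu_i>0$ with
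\begin{equation}\label{eq:cert}
\sum_i\mu_ia_i=\pi,\qquad\sum_i\mu_ib_i\leq\eta.
\end{equation}
We call these inequalities a \emph{certificate} for $\pi^\top x\leq\eta$. Their set of $0/1$ solutions is exactly $X$. So the next lemma always applies with $\beta=k$, and it applies with $\beta=1$ under the partition condition. This gives the upper bounds in (a) and (b).

\begin{lemma}\label{lem:upper}
Assume the hull condition, and let $\beta\geq1$ be an integer. Suppose that every nonempty set $X(\pi,\eta)$ with $\pi\in\G\cap\Z^k$ is the set of $0/1$ solutions of at most $\beta$ $\F$-inequalities. Then $\Phi_{\F,\G}(N)=O(N^{\log_2(\beta+1)})$.
\end{lemma}

\begin{proof}
Put $\alpha=\log_2(\beta+1)$ and $C=(\beta+1)k2^k$. We show by induction on $N$ that every $\G$-tree of size $N$ is refined by an $\F$-tree of size at most $(C+1)N^\alpha-C$. This is clear for $N=1$.

Let $(\pi,\eta)$ be the disjunction at the root. If one side contains no $0/1$ point, then the other side contains the cube, and we apply induction to the subtree on that other side. Otherwise, let $N_0$ and $N_1$ be the sizes of the subtrees on the sides $\pi^\top x\leq\eta$ and $\pi^\top x\geq\eta+1$. Replacing $(\pi,\eta)$ by $(-\pi,-\eta-1)$ if necessary, assume $N_0\geq N_1$.

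Branch successively on the inequalities that describe $X=X(\pi,\eta)$, always continuing on the side where the inequality holds. In the $k$ variables of the disjunction, we get one node whose $0/1$ points form $X$, and at most $\beta$ nodes whose $0/1$ points lie outside $X$. At each of these nodes, all $0/1$ points satisfy the same side of $(\pi,\eta)$. Branch there successively on the inequalities of a certificate for that side. A child that violates one of these inequalities contains no $0/1$ point. Branching on all $k$ variables divides such a child into $2^k$ leaves with empty regions.

We have created at most $C$ empty leaves, one node whose region satisfies $\pi^\top x\leq\eta$, and at most $\beta$ nodes whose regions satisfy $\pi^\top x\geq\eta+1$. Attach the refinements given by induction to these nodes. The total size is at most
$$(C+1)(N_0^\alpha+\beta N_1^\alpha)-\beta C\leq(C+1)(N_0+N_1)^\alpha-C.$$
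Here we used $(t+1)^\alpha-t^\alpha\geq2^\alpha-1=\beta$ for $t=N_0/N_1\geq1$.
\end{proof}

\subsection{The exponential lower bound}

Suppose that the hull condition fails for $(\pi,\eta)$, and let $X=X(\pi,\eta)$. We may decrease $\eta$ to $\max_{x\in X}\pi^\top x$, since this changes neither $X$ nor the failure. As $R_\F(X)$ is convex and contains $X$, it contains a point $z$ with $\pi^\top z=\eta+\delta$ and $0<\delta\leq\frac12$.

Consider~\eqref{eq:inst} with all $\pi^j=\pi$. It is solved by a $\G$-tree of size $m+1$. Let $T$ be an $\F$-tree that solves it, and take $J$ and $\bar x$ from Lemma~\ref{lem:product}. The point $\bar x$ is feasible for the linear relaxation, and its value is at least
$$m\eta+\delta|J|-\|\pi\|_1(m-|J|).$$
This value cannot exceed $m\eta$. Hence
$$s\log_2|T|\geq m-|J|\geq\frac{\delta m}{\delta+\|\pi\|_1},$$
which proves (c).

\subsection{The superlinear lower bound}

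Suppose that the partition condition fails for $(\pi,\eta)$. Define $f:\{0,1\}^k\to\{0,1\}$ by $f(x)=0$ if and only if $x\in X(\pi,\eta)$. This function is not constant. We construct an instance that forces an $\F$-tree to evaluate $f$ on $d$ different blocks.

\paragraph{The instance.}
Put $\sigma_0(x)=\pi^\top x-\eta$, $\sigma_1(x)=1-\sigma_0(x)$ and $\Delta=\|\pi\|_1$. The two sides of the disjunction are $\sigma_0\leq0$ and $\sigma_1\leq0$. For $b\in\{0,1\}$, we have $\sigma_b\geq1$ at the $0/1$ points where $f\neq b$. Consequently $\sigma_b\geq1-\Delta$ on the whole cube.

Let $\gamma=1+2^{-s}$, and fix an integer $c\geq s$ with $2^{s/c}\leq\gamma^{1/2}$. For $d\geq2$ let $h=(c+s)\lceil\log_2d\rceil$. Define $\iota:\{0,1\}^h\to\{1,\dots,d\}$ by dividing the bits into groups of size $c+s$, taking the parity of each group, and mapping the vector of parities onto $\{1,\dots,d\}$. If fewer than $c+s$ bits are fixed, then $\iota$ can still take every value.

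The variables are blocks $x^1,\dots,x^d\in\{0,1\}^k$, together with a \emph{pointer} $u^\ell\in\{0,1\}^h$ for each $\ell\in\{0,1\}^d$. The objective is zero. For each $\ell\in\{0,1\}^d$ and $\omega\in\{0,1\}^h$ there is a constraint
\begin{equation}\label{eq:pointer}
\sigma_{\ell_i}(x^i)+2\Delta^2\|u^\ell-\omega\|_1\geq\tfrac12,\qquad\text{where } i=\iota(\omega).
\end{equation}
Its left-hand side is an affine function on the cube.

Branch on $(\pi,\eta)$ in every block. At the node where $\sigma_{\ell_i}(x^i)\leq0$ for all $i$, branch on all bits of $u^\ell$. Every resulting leaf violates a constraint. So the instance is infeasible, and it is solved by a $\G$-tree of size $2^{d+h}=2^dd^{O(1)}$.

\paragraph{Critical points.}
Let $T$ be an $\F$-tree that solves the instance. The \emph{pattern} of a $0/1$ point is $(f(x^1),\dots,f(x^d))$. The pointer $u^\ell$ is \emph{satisfied} if $f(x^i)\neq\ell_i$ for $i=\iota(u^\ell)$. The pointer indexed by the pattern is never satisfied. A $0/1$ point is \emph{critical} if all the other pointers are satisfied.

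\begin{lemma}\label{lem:critical}
If a leaf region of $T$ contains a critical point with pattern $\ell$, then $u^\ell$ is constant on the $0/1$ points of that region.
\end{lemma}

\begin{proof}
Let $v$ be the critical point, and let $\omega$ be its value of $u^\ell$. At $v$, the left-hand side of every constraint other than $(\ell,\omega)$ is at least $1$. Suppose that the region contains a $0/1$ point $v'$ with $u^\ell\neq\omega$. Consider the point $(1-\tau)v+\tau v'$, where $\tau=1/(2\Delta)$. There the left-hand side of $(\ell,\omega)$ is at least $1-\Delta+2\Delta^2\tau=1$. Every other left-hand side is at least $(1-\tau)+\tau(1-\Delta)=\frac12$. So the region meets the linear relaxation, a contradiction.
\end{proof}

\paragraph{A random walk.}
We walk down $T$ while building a partial assignment, in which each block is either entirely fixed or entirely free. All $0/1$ extensions of the assignment will lie in the region of the current node. If they all lie on one side of the current disjunction, we move to that side. Otherwise we make a \emph{step}, as follows.

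Let $J$ be the set of free blocks that occur in the disjunction, so $|J|\leq s$. Each extension has an \emph{outcome}, which consists of its side and the vector $(f(x^i))_{i\in J}$. We claim that at least $2^{|J|}+1\geq\gamma2^{|J|}$ outcomes occur. All $2^{|J|}$ vectors occur, so if the claim fails, the side is a nonconstant function of the vector. Then two vectors that differ in a single block $i$ give different sides. Fixing all variables outside $x^i$ accordingly yields an $\F$-inequality whose set of $0/1$ solutions is $X(\pi,\eta)$. This contradicts the choice of $(\pi,\eta)$.

Choose an outcome uniformly at random, take an extension with this outcome, and move to its side. Fix the blocks in $J$, and the pointer bits that occur in the disjunction, to their values in this extension.

Next, \emph{close} each pointer $u^\ell$ that has at least $c$ fixed bits and has not been closed before. It has fewer than $c+s$ fixed bits. To close it, first check whether some block $x^i$ is free, and if so fix one such block with $f(x^i)\neq\ell_i$. Then fix the remaining bits of $u^\ell$ so that it points to a fixed block and is satisfied. This is impossible only if all blocks are fixed and the pattern is $\ell$. In that case fix the remaining bits arbitrarily. This completes the step.

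All choices other than the outcomes are made by a deterministic rule. A \emph{run} is a possible course of this walk from the root to a leaf. A run with $t$ steps closes at most $st/c\leq t$ pointers.

\paragraph{Counting leaves.}
The final assignment of a run extends to a critical point, because every pointer that is not closed has fewer than $c$ fixed bits. Let $\ell$ be the pattern of this point. By Lemma~\ref{lem:critical}, all bits of $u^\ell$ are fixed, so $u^\ell$ was closed. Since it is not satisfied, no block was free when it was closed. Thus every run fixes all $d$ blocks and has a well-defined pattern.

In a run with $t$ steps, at most $st/c$ blocks are fixed while closing pointers. So the sizes $|J|$ sum to at least $d-st/c$. It follows that $t\geq d/(s+1)$, and that the run has probability at most
$$2^{-d+st/c}\,\gamma^{-t}\leq2^{-d}\gamma^{-t/2}.$$

Consider the runs that end at a given leaf, and let $t$ be the least number of steps among them. At the step where two of these runs first differ, they choose the same side, and hence different vectors. So these runs have distinct patterns. By Lemma~\ref{lem:critical}, the pointers indexed by these patterns are all constant on the $0/1$ points of the leaf region. Each of the runs therefore closes all of these pointers, and so there are at most $t$ such runs. Since $t\gamma^{-t/4}$ is bounded, the walk ends at the leaf with probability at most
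$$t\,2^{-d}\gamma^{-t/2}=O\big(2^{-d}\gamma^{-d/(4s+4)}\big).$$
Hence $|T|=\Omega(2^{(1+2\varepsilon)d})$, where $\varepsilon=(\log_2\gamma)/(8s+8)$.

Given a large $N$, take the largest $d$ with $2^{d+h}\leq N$. Then $2^d\geq N/(\log N)^{O(1)}$, and so $\Phi_{\F,\G}(N)=\Omega(N^{1+\varepsilon})$. This completes the proof of Theorem~\ref{thm:tri}. \qed

\section{Proof of Proposition~\ref{prop:hyper}}\label{sec:hyper}

Call a hyperplane of $\R^k$ \emph{spanned} if it is the affine hull of a subset of $\{0,1\}^k$.

Assume the hull condition, and let $\pi^\top x=\eta$ be a spanned hyperplane with integer data. Take a certificate~\eqref{eq:cert} for $\pi^\top x\leq\eta$. Every $0/1$ point $x$ of the hyperplane satisfies
$$\eta=\sum_i\mu_ia_i^\top x\leq\sum_i\mu_ib_i\leq\eta,$$
so $a_i^\top x=b_i$ for all $i$. These points span the hyperplane. Hence every $a_i$ is a multiple of $\pi$, and at least one of them is nonzero.

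Conversely, assume that $\F$ contains a normal of every spanned hyperplane. It suffices to show that $R_\F(X)=\operatorname{conv}X$ for every nonempty $X\subseteq\{0,1\}^k$. Choose an affine basis $v_0,\dots,v_e\in X$ of the affine hull of $X$. Extend it by $0/1$ points to an affine basis $v_0,\dots,v_k$ of $\R^k$. Each barycentric coordinate of this basis vanishes on a spanned hyperplane, and the affine hull of $X$ is the intersection of the last $k-e$ of these hyperplanes. Given a facet of $\operatorname{conv}X$, we may choose $v_1,\dots,v_e$ in that facet. The facet is then defined by the nonnegativity of the coordinate of $v_0$. So $\operatorname{conv}X$ is described by $\F$-inequalities. \qed

\section{Proof of Theorem~\ref{thm:pm}}\label{sec:pm}

\begin{proof}[Proof for $k\geq4$]
The instance is~\eqref{eq:inst} with all $\pi^j=(2,1,1,1)$ and $\eta=2$. Let
$$X=\{(1,0,0,0),(0,1,1,0),(0,1,0,1),(0,0,1,1)\},\qquad z=(\tfrac12,\tfrac12,\tfrac12,\tfrac12).$$
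We claim that $z\in R_{\F_s}(X)$. Otherwise some $a\in\{-1,0,1\}^4$ has $a^\top z>a^\top x$ for all $x\in X$. By symmetry assume $a_2\geq a_3\geq a_4$. The first two points of $X$ give $a_1<a_2+a_3+a_4$ and $a_2+a_3<a_1+a_4$. Adding these gives $a_4>0$. So $a_2=a_3=a_4=1$, and then $a_1>1$, which is impossible.

Let $T$ be an $\F_s$-tree that solves the instance. The point $\bar x$ of Lemma~\ref{lem:product} is feasible for the linear relaxation and has value $2m+|J|/2$. Hence $J=\emptyset$ and $s\log_2|T|\geq m$. The upper bound $2^{k(N-1)}$ on the overhead was shown in Section~\ref{sec:tri}.
\end{proof}

\begin{proof}[Proof of the upper bounds for $k=3$]
After complementing variables, a spanned plane in $\R^3$ passes through the origin. It then has a normal that is the cross product of two $0/1$ vectors, and this normal lies in $\{-1,0,1\}^3$. By Proposition~\ref{prop:hyper}, both $\F_3$ and $\F_{3,2}$ satisfy the hull condition.

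Now let $X=X(\pi,\eta)\neq\emptyset$. After complementing variables, $\pi\geq0$. Then $X$ is described by the inequalities $\sum_{i\in C}x_i\leq|C|-1$, where $C$ ranges over the minimal sets with $\sum_{i\in C}\pi_i>\eta$. These sets form an antichain of subsets of $\{1,2,3\}$, so there are at most three of them.

If there are three, they are the singletons or the pairs, and a single bound on $x_1+x_2+x_3$ describes $X$. So Lemma~\ref{lem:upper} applies to $\F_3$ with $\beta=2$. If there are two, then up to symmetry $X$ is described by one of
$$x_1+x_2\leq0,\qquad2x_1+x_2+x_3\leq1,\qquad2x_1+x_2+x_3\leq2.$$
So Lemma~\ref{lem:upper} applies to $\F_{3,2}$ with $\beta=1$.
\end{proof}

\begin{proof}[Proof of the lower bound for $k=3$]
We use a variant of the cross-polytope instances of~\cite{DT,DDM}. Put $\sigma_0(x)=x_1+x_2+2x_3-1$ and $\sigma_1=1-\sigma_0$. Take a block $x^w\in\{0,1\}^3$ for each binary word $w$ of length less than $d$, and impose
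\begin{equation}\label{eq:mux}
\sum_{i=1}^d\sigma_{\ell_i}\big(x^{\ell_1\cdots\ell_{i-1}}\big)\geq\tfrac12\qquad\text{for all }\ell\in\{0,1\}^d.
\end{equation}
The complete tree of depth $d$ that branches on $(\sigma_0(x^w)\leq0)\vee(\sigma_1(x^w)\leq0)$ at its node $w$ proves infeasibility. It is $3$-sparse and has size $2^d$.

Let $D$ consist of the four \emph{letters}
$$\pp=(1,0,0),\qquad\qq=(0,1,0),\qquad\rr=(1,1,0),\qquad\ttt=(0,0,1).$$
The function $\sigma_0$ equals $0$ at $\pp,\qq$ and equals $1$ at $\rr,\ttt$. Let $\Omega_d$ be the set of points whose blocks all lie in $D$. At a point of $\Omega_d$, the left-hand side of~\eqref{eq:mux} is $0$ for exactly one $\ell$, which we call the \emph{address} of the point. For every other $\ell$ it is at least $1$.

The midpoint of two points with different addresses therefore satisfies~\eqref{eq:mux}. So a tree that solves the instance \emph{separates} $\Omega_d$, meaning that points with different addresses reach different leaves. Lemma~\ref{lem:three} below gives $\Phi_{\F_3,\A_3}(2^d)\geq3^d$. Since the overhead is monotone in $N$, the lower bound follows.
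\end{proof}

The difficulty in the remaining lemma is that one disjunction may combine variables from different blocks.

\begin{lemma}\label{lem:three}
In every $\F_3$-tree that separates $\Omega_d$, at least $3^d$ leaves are reached by points of $\Omega_d$.
\end{lemma}

\begin{proof}
We first record a fact about the letters:
\begin{equation}\label{eq:nosep}
\text{no $\F_3$-disjunction in $\R^3$ has $\pp,\qq$ on one side and $\rr,\ttt$ on the other.}
\end{equation}
Indeed, up to sign its normal would satisfy $\max(a_1,a_2)<\min(a_1+a_2,a_3)$. This forces $a_2\geq1$ and $a_3\geq2$.

We use induction on $d$. The set $\Omega_0$ is a single point, so the case $d=0$ is trivial. Assume the statement for $d$, and put $L=3^d$. Write $\Omega_{d+1}=D\times Y\times Z$, where $Y$ and $Z$ are copies of $\Omega_d$. If $x\in\{\pp,\qq\}$, the address of $(x,y,z)$ is $0$ followed by the address of $y$. If $x\in\{\rr,\ttt\}$, it is $1$ followed by the address of $z$.

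Let $T$ be an $\F_3$-tree that separates $\Omega_{d+1}$. From now on, we identify each side with the set of points of $\Omega_{d+1}$ that satisfy it. A side \emph{uses} a letter if it contains a point whose first block is that letter. A leaf is a \emph{left leaf} if it is reached by a point with $x\in\{\pp,\qq\}$, and a \emph{right leaf} if it is reached by a point with $x\in\{\rr,\ttt\}$. No leaf is of both kinds. Let $A$ and $B$ be the numbers of left and right leaves, and suppose for a contradiction that
\begin{equation}\label{eq:contra}
A+B<3L.
\end{equation}

A \emph{left copy} is a set $\{x\}\times Y\times\{z\}$ with $x\in\{\pp,\qq\}$. A \emph{right copy} is a set $\{x\}\times\{y\}\times Z$ with $x\in\{\rr,\ttt\}$. By induction, each copy reaches at least $L$ leaves. So $A,B\geq L$, and then $A,B<2L$ by~\eqref{eq:contra}. Consequently, any two left copies reach a common leaf, and so do any two right copies.

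\medskip\noindent\emph{The walk.}
Call a side \emph{thin} if it uses at most one of $\pp,\qq$ and at most one of $\rr,\ttt$. Call a side $H$ a \emph{box} if $H=D_H\times Y_H\times Z_H$, where $\{\pp,\qq,\rr\}\subseteq D_H$ and where $Y_H$ and $Z_H$ are nonempty proper subsets of $Y$ and $Z$.

We walk down from the root. At each node we \emph{discard} one side and move to the other. We maintain the following invariant: every discarded side is thin or a box, and the sets
$$Y^*=Y\setminus\bigcup_HY_H,\qquad Z^*=Z\setminus\bigcup_HZ_H$$
are nonempty, where the unions are over the discarded boxes. We will show that the walk can always continue, which is impossible in a finite tree.

Let $v$ be the current node. A \emph{good pair} is a pair of left copies with different letters, at least one of which has $z\in Z^*$, or a pair of right copies with different letters, at least one of which has $y\in Y^*$. No discarded side meets both copies of a good pair. Their common leaf is therefore in the subtree of $v$. Good pairs of both kinds exist, so this subtree has a left leaf and a right leaf. Thus $v$ is an internal node, and
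\begin{equation}\label{eq:good}
\text{the two copies of a good pair are not contained in opposite sides at $v$.}
\end{equation}

\medskip\noindent\emph{Three estimates.}
Let $E$ be the number of left leaves below those discarded sides that use $\pp$. For a side $H$ at $v$, let $A(H)$ be the number of left leaves below it.
\begin{itemize}
\item[(i)] We have $A\geq E+L$. If a side $H$ at $v$ is disjoint from $\{\qq\}\times Y\times\{z^*\}$ for some $z^*\in Z^*$, then $A\geq E+A(H)+L$.
\item[(ii)] If a side $H$ at $v$ contains $\{\pp\}\times Y^*\times\{z\}$ for some $z\in Z$, then $E+A(H)\geq L$.
\item[(iii)] If both sides at $v$ satisfy the hypothesis of (ii), then $A\geq3L/2$.
\end{itemize}

For (i), the copy $\{\qq\}\times Y\times\{z^*\}$ with $z^*\in Z^*$ reaches at least $L$ leaves, and it meets no discarded side that uses $\pp$.

For (ii), let $H_1,\dots,H_j$ be the discarded sides that use $\pp$, in order from the root. Each $H_i$ is given by a linear inequality. Choosing $z_i\in Z$ to optimize its $z$-part, we have $(\pp,y,z_i)\in H_i$ whenever $(\pp,y,z')\in H_i$ for some $z'\in Z$. Build an $\F_3$-tree in the variables $y$ as follows. Test in turn whether $(\pp,y,z_i)\in H_i$. At the first success, continue with the subtree of $T$ below $H_i$, with $\pp$ and $z_i$ substituted. If all tests fail, continue with the subtree below $H$, with $\pp$ and $z$ substituted.

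If the first success is at $i$, then $(\pp,y,z_i)$ lies in no earlier discarded side, so it does reach the subtree below $H_i$ in $T$. If all tests fail, then $y\in Y^*$, and $(\pp,y,z)$ reaches $v$ and lies in $H$. So the new tree separates $Y$, and at most $E+A(H)$ of its leaves are reached. The induction hypothesis gives (ii).

For (iii), let $H$ and $H'$ be the two sides at $v$. Add the inequalities $A\geq E+L$ and $A\geq E+A(H)+A(H')$, and apply (ii) twice.

The same estimates hold for $B$, with $(\rr,\ttt)$ in place of $(\pp,\qq)$ and with $Y$ and $Z$ interchanged. The proofs are identical, because every box uses $\rr$ as well as $\pp$.

\medskip\noindent\emph{The disjunction at $v$.}
If one side at $v$ is thin, we discard it. So assume that neither side is thin. In particular, neither is empty.

Suppose that the disjunction involves no $y$-variable. Then each left copy lies in one side, and by~\eqref{eq:good} all left copies lie in the same side. The other side uses neither $\pp$ nor $\qq$. As it is not thin, it uses both $\rr$ and $\ttt$. Fixing $z$ so as to optimize the $z$-part of this side then contradicts~\eqref{eq:nosep}. So the disjunction involves a $y$-variable, and by the same argument it involves a $z$-variable.

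A \emph{literal} is a variable or one minus a variable. The disjunction compares a sum of two or three literals with an integer. Hence either one side is a conjunction of literals, or the side is determined by the majority of three literals. Since $D$ affinely spans $\R^3$, no nonzero linear function is constant on $Y$ or on $Z$. We consider three cases.

\begin{itemize}
\item \emph{Majority of an $x$-literal, a $y$-literal and a $z$-literal.} Take $y^*\in Y^*$, and take $y\in Y$ at which the $y$-literal has the opposite value. The letters $\rr$ and $\ttt$ differ in every coordinate. So we can match them with $y^*$ and $y$ in such a way that the $x$-literal and the $y$-literal agree in each of the two resulting right copies. These copies contradict~\eqref{eq:good}.

\item \emph{Majority of two $y$-literals and a $z$-literal, where the sum $\lambda$ of the two $y$-literals takes both values $0$ and $2$ on $Y$.} Suppose that $\lambda(y^*)\in\{0,2\}$ for some $y^*\in Y^*$. Choose $y$ with $\lambda(y)=2-\lambda(y^*)$. Then $\{\ttt\}\times\{y^*\}\times Z$ and $\{\rr\}\times\{y\}\times Z$ contradict~\eqref{eq:good}. So $\lambda=1$ on $Y^*$. By choosing the value of the $z$-literal, we see that each side contains a set $\{\pp\}\times Y^*\times\{z\}$. By choosing $\lambda(y)\in\{0,2\}$, we see that each side contains a set $\{\rr\}\times\{y\}\times Z^*$. Now (iii) gives $A,B\geq3L/2$, contrary to~\eqref{eq:contra}. The case with $y$ and $z$ interchanged is the same.

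\item \emph{All other disjunctions.} We first show that one side is a box. A conjunction is a product set whose factors in $Y$ and $Z$ are nonempty and proper. It has at most one $x$-literal. Since it is not thin, the only condition it can impose on $x$ is $x_3=0$, so it is a box. For a majority not covered above, say with two $y$-literals, we may complement all three literals so that $\lambda$ takes exactly the values $0$ and $1$. The side where the majority is $1$ is then the box on which $\lambda$ and the $z$-literal both equal $1$.

Let $H$ be this box. If $Y^*\not\subseteq Y_H$ and $Z^*\not\subseteq Z_H$, we discard $H$, and the invariant is preserved. Otherwise, by symmetry, assume $Y^*\subseteq Y_H$. Then $E+A(H)\geq L$ by (ii). If some $z^*\in Z^*$ were outside $Z_H$, then (i) would give $A\geq2L$, which is false. So $Z^*\subseteq Z_H$ as well. The set $\{\pp\}\times Y^*\times\{z\}$ lies in $H$ when $z\in Z_H$, and in the other side when $z\notin Z_H$. Hence $A\geq3L/2$ by (iii). In the same way $B\geq3L/2$, contrary to~\eqref{eq:contra}.
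\end{itemize}

Thus, under~\eqref{eq:contra}, the walk never stops. This contradiction shows that $A+B\geq3L=3^{d+1}$.
\end{proof}

\end{document}
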